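# A One-Identity Proof of Local Differential Privacy for PrivKVM\*

Claude

*Autonomous unpublished manuscript*

**Abstract**—PrivKVM\* is a two-phase mechanism of Ye et al. for collecting key-value data without a trusted collector. Its main guarantee is that, when run with budget $\epsilon$, it satisfies $\epsilon$-local differential privacy (LDP). The published proof combines a case analysis of two value perturbation protocols with a composition theorem. In this paper, we prove the full guarantee from one identity: the probability of a report is a data-independent weight times an average of the numbers $1$, $e^{\epsilon/4}$ and $e^{\epsilon/2}$. The proof invokes no earlier privacy result and holds for any discretization rule and any broadcast between the phases. For the mechanism's multi-bucket discretization with $L$ labels and midpoint initialization, the same identity improves $\epsilon$ to $\epsilon-\ln(1+(e^{\epsilon/4}-1)/L)$. This value is optimal when the collector is free to choose its broadcast.

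**Index Terms**—Key-value data, local differential privacy, randomized response, privacy analysis.

## 1 Introduction

Much of the data that services gather from their users consists of key-value (KV) pairs, such as products with ratings or applications with usage times. Both the presence of a key and its value can be sensitive. Under local differential privacy (LDP) [1], [2], users randomize such data on their own devices. Their protection then rests on a proof about the randomizer, so that proof should be easy to check.

PrivKVM\*, proposed by Ye et al. [3], is a useful test case because it has many parts. It samples a key, substitutes a fake value if the key is absent, rounds the value at random, and applies one of two value randomizers. It then perturbs the key and may erase the value. All of this is repeated with parameters learned from the first reports. The main guarantee [3, Theorem 6.4] states that the whole process satisfies $\epsilon$-LDP.

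We show that these parts need no separate privacy guarantees. A user's two reports can agree with her private state in at most four places, and each agreement multiplies their probability by $e^{\epsilon/4}$. Our contributions are as follows.

- We turn this observation into a short, self-contained proof of [3, Theorem 6.4] for every budget, key domain and query type, and for both value randomizers. The privacy theorem for the value primitive [3, Theorem 6.1] follows from the same calculation.
- For multi-bucket discretization with midpoint initialization, we determine the smallest privacy parameter that holds against all broadcasts. It is strictly less than $\epsilon$.

The accuracy statements of [3], some of which are approximations, are separate from its privacy theorem and are not treated here.

Section 2 discusses earlier work. Section 3 specifies the mechanism and the claim, and Section 4 reviews the existing routes to it. Section 5 contains our proofs, and Section 6 concludes.

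## 2 Related Work

PrivKVM\* extends PrivKVM [4]. Its randomizers are Warner's randomized response [5], generalized randomized response [6], and unary encoding [7] with the parameters of Wang et al. [8].

The ideas behind our proof are known. The closest is the *staircase* representation of Kairouz, Oh and Viswanath [6, Section 2.2], in which each output probability is an output-dependent weight times $1$ or $e^\epsilon$. Weighting outputs exponentially by a score goes back to McSherry and Talwar [9]. Factoring a transcript's probability among the parties is standard for interactive local protocols; see, e.g., [10]. Sun et al. [11, Theorem 3] analyze a different, one-round key-value mechanism by placing its output probabilities between two constants. Our contribution is to express the whole of PrivKVM\* through one score.

Gu et al. [12] showed for their protocol PCKV that uniformly random fake values make the privacy loss smaller than the sum of the key and value budgets. They also argued that PrivKVM, whose fake values come from estimated means, has no such saving. Theorem 5.3 applies their idea to PrivKVM\*, where both kinds of fake value occur. More recently, Xu et al. [13] estimated empirical lower bounds on the privacy loss of several key-value protocols, including the first phase of PrivKVM\*.

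## 3 Preliminaries and Problem Definition

Each user holds a set $S$ of pairs $\langle k,v\rangle$, with $k$ in a finite domain $\mathcal K$ and $v\in[-1,1]$. PrivKVM\* halves its budget $\epsilon>0$ between the phases, and halves it again between key and value. We therefore write
$$t=e^{\epsilon/4}.$$
The indicator of a statement $P$ is $\mathbf 1\{P\}$.

### 3.1 Local Differential Privacy

The *transcript* $T$ is the list of all reports sent by all users.

**Definition 1.** A protocol satisfies $\epsilon$-LDP if, for any user, any two inputs $S,S'$ of that user, any fixed inputs of the other users, and any set $E$ of transcripts,
$$\Pr[T\in E\mid S]\le e^\epsilon\Pr[T\in E\mid S'].$$

Taking $E$ to be the event that this user sends given reports yields the inequality required in [3]. Other choices of $E$ cover everything the collector computes from the reports.

### 3.2 PrivKVM\*

A query fixes boundary points $-1=x_1<\dots<x_g=1$, which define the buckets $[x_1,x_2],(x_2,x_3],\dots,(x_{g-1},x_g]$. It also fixes a set $\mathbb X$ of $L$ *labels* and a possibly random *discretization* of values into labels.

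For a multi-bucket query, $L=2(g-1)$. A value $v$ in bucket $i$ receives the label $x_{i+1}^-$ with probability $(v-x_i)/(x_{i+1}-x_i)$, and the label $x_i^+$ otherwise. Range and histogram queries merge some of these labels.

Each phase has a public *configuration*, consisting of a key set $\mathcal K'\subseteq\mathcal K$ and a current mean for each of its keys and each bucket. Every user runs the following Correlated Perturbation Protocol (CPP) with fresh, independent randomness [3, Algorithms 1 and 3].

1. **Sampling.** Draw $k$ uniformly from $\mathcal K'$. Set $b=1$ if $S$ contains key $k$, and $b=0$ otherwise.
2. **Discretization.** If $b=1$, take the user's value for $k$. Otherwise take the current mean of a uniformly random bucket of $k$. Discretize it into a label $X\in\mathbb X$.
3. **Value perturbation.** Produce a set $y\subseteq\mathbb X$ by one of two methods. The choice depends only on $\epsilon$ and $L$.
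   - *Generalized randomized response (GRR).* The set $y$ is $\{X\}$ with probability $t/(L-1+t)$, and each other singleton with probability $1/(L-1+t)$.
   - *Unary encoding (UE).* Labels enter $y$ independently, $X$ with probability $1/2$ and each other label with probability $1/(1+t)$.
4. **Key perturbation.** Set $a=b$ with probability $t/(1+t)$, and $a=1-b$ otherwise. Send $(k,1,y)$ if $a=1$, and $(k,0,\emptyset)$ if $a=0$.

Only the notation differs from [3]. We write a GRR output as a singleton, a UE bit vector as the set of its ones, and the pair $\langle0,0\rangle$ as $(0,\emptyset)$. A *report* is any triple that Step 4 can send. Discretization followed by Step 3 is the Generalized Value Perturbation Primitive (GVPP).

In the first phase, $\mathcal K'=\mathcal K$ and the current means are the bucket midpoints. From the resulting reports, the collector computes and broadcasts the second configuration, namely the popular keys and their estimated means [3, Algorithm 5]. If no key is selected, the second phase is skipped. All remaining operations, including the virtual iterations, are computations on the transcript.

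### 3.3 Problem Definition

Our goal is to prove that PrivKVM\* satisfies Definition 1. We allow any *broadcast rule*, that is, any function from first-phase reports to second configurations. The rule of [3] is a special case, under any convention for estimated means that are undefined or out of range. A randomized rule is covered by fixing its coins and then averaging.

## 4 Existing Privacy Proofs

### 4.1 The Published Proof

Ye et al. first prove that GVPP is private [3, Theorem 6.1]. For each of GRR and UE, they distinguish whether the value lies in the relevant bucket, expand the rounding probabilities, and find the extreme values of the result. They then multiply a key ratio by a value ratio in each phase and invoke sequential composition.

One step needs repair. The UE calculation writes the probability of the output vector given $v$ as a product over its bits, but random rounding makes these bits dependent. Let $v$ be a bucket midpoint, and let $q<1/2$ be the probability that a label other than $X$ enters $y$. The bucket's two bits are both one with probability $q/2$, whereas the product of their marginals is $(1/4+q/2)^2>q/2$. The theorem itself is correct, as Section 5.2 shows.

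### 4.2 The Modular Proof

The shortest alternative known to us assembles standard results [6], [8], [14]. It starts from the privacy guarantees of binary randomized response, GRR and UE. It then applies convexity to the random label, composition to the key and value, and post-processing to the erasure. Finally, it takes a mixture over the sampled key and composes the two phases adaptively. This argument is correct, but a self-contained version must prove the three guarantees and each of these closure rules.

## 5 Privacy Analysis

### 5.1 Key Idea

A report $(k,a,y)$ can agree with the private pair $(b,X)$ in two ways: $a$ may equal $b$, and $y$ may contain $X$. Theorem 5.1 shows that its probability depends on the data only through the number of agreements. Theorem 5.2 then gives the privacy guarantee. These two statements make up the entire proof.

### 5.2 Analysis of CPP

**Theorem 5.1.** *Fix a configuration. Every report $r=(k,a,y)$ has a weight $w(r)>0$, independent of $S$, such that*
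$$\Pr[r\mid S]=w(r)\,F(r,S),\qquad F(r,S)=\mathbb E\big[t^{\mathbf 1\{a=b\}+\mathbf 1\{X\in y\}}\big]\in[1,t^2].\tag{1}$$
*Here $b$ and $X$ are the bit and the random label obtained from $S$ when key $k$ is sampled.*

PROOF. The key $k$ has probability $1/|\mathcal K'|$. Given $k$ and $X$, the bit $a$ has probability $t^{\mathbf 1\{a=b\}}/(1+t)$. Given also $a$, the reported set $y$ has probability
$$t^{\mathbf 1\{X\in y\}}\times\begin{cases}1&\text{if }a=0\text{ (so }y=\emptyset),\\[3pt] \dfrac1{L-1+t}&\text{if }a=1,\text{ under GRR},\\[9pt] \dfrac{t^{L-1-|y|}}{2(1+t)^{L-1}}&\text{if }a=1,\text{ under UE}.\end{cases}\tag{2}$$
The first two lines restate the protocol. In the third, the label $X$ contributes $1/2$. Every other label contributes $1/(1+t)$, with an extra factor $t$ for each of the $L-1-|y|+\mathbf 1\{X\in y\}$ such labels outside $y$.

Multiplying the three probabilities and averaging over $X$ gives (1). The exponent is $0$, $1$ or $2$, so $1\le F\le t^2$. □

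If GVPP is run alone with budget $\ln t$, averaging the last two lines of (2) over $X$ places the probability of each output between a fixed weight and $t$ times that weight. Since $t>1$ is arbitrary, this also proves [3, Theorem 6.1].

### 5.3 Analysis of PrivKVM\*

**Theorem 5.2** (Theorem 6.4 of [3]). *For every $\epsilon>0$, PrivKVM\* with budget $\epsilon$ satisfies $\epsilon$-LDP. This holds for any discretization and any broadcast rule.*

PROOF. Fix a user, the inputs of the other users, and a transcript $\tau$ in which this user sends $r_1$ and $r_2$. The transcript determines both configurations. Its probability is the product of the probabilities of its reports, each under the configuration of its phase. Only the factors for $r_1$ and $r_2$ involve $S$, so (1) gives
$$\Pr[\tau\mid S]=W(\tau)\,F_1(r_1,S)\,F_2(r_2,S),\tag{3}$$
where $W(\tau)$ is independent of $S$ and $F_j$ is the function $F$ of phase $j$. If the second phase is skipped, put $F_2=1$. Both factors $F_j$ lie in $[1,t^2]$. Hence, for any $S$ and $S'$,
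$$\Pr[\tau\mid S]\le t^4\,W(\tau)\le t^4\Pr[\tau\mid S'].$$
Sum over $\tau\in E$ and use $t^4=e^\epsilon$. □

The proof never evaluates a rounding probability or optimizes over a value, which is where the published proof does most of its work. Compared with the modular proof, it retains the elementary steps of averaging and multiplying, but needs no intermediate privacy guarantee or closure rule. Everything up to (3) is an equality, apart from the observation that an average of $1$, $t$ and $t^2$ lies in $[1,t^2]$.

### 5.4 The Tight Privacy Parameter

Because (3) is exact, it also shows how much of the budget is actually spent. The following result is not needed for Theorem 5.2.

**Theorem 5.3.** *Consider PrivKVM\* with the multi-bucket discretization, so that $L=2(g-1)$, and with bucket midpoints as the first-phase means. Under either GRR or UE, and for any broadcast rule, it satisfies $\epsilon^*$-LDP with*
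$$\epsilon^*=\epsilon-\ln\Big(1+\frac{e^{\epsilon/4}-1}{L}\Big).$$
*No smaller parameter holds for all broadcast rules, even if every broadcast mean must lie in its own bucket.*

PROOF. Let $s=1+(t-1)/L$, so that $s\le t$ and $e^{\epsilon^*}=t^4/s$. Evaluating the expectation in (1) gives
$$F(r,S)=t^{\mathbf 1\{a=b\}}\big(1+(t-1)\Pr[X\in y]\big).\tag{4}$$

*Upper bound.* In the first phase, a user without key $k$ picks a uniform bucket and rounds its midpoint to either end with probability $1/2$. Her label is therefore uniform on $\mathbb X$.

Suppose $y\ne\emptyset$, so that $a=1$. By (4), a user without the key has $F_1=1+(t-1)|y|/L\ge s$, and a user with it has $F_1\ge t\ge s$. Thus $F_1\in[s,t^2]$ for every input. If instead $y=\emptyset$, then $F_1\in\{1,t\}$ for every input, and $t\le t^2/s$.

In both cases, changing the input multiplies $F_1$ by at most $t^2/s$. It multiplies $F_2$ by at most $t^2$, so (3) gives the bound $t^4/s$.

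*Tightness.* Fix a key $k$. Let the collector always broadcast the key set $\{k\}$, with mean $-1$ for the first bucket and midpoints for the others. Let $S=\{\langle k,x_2\rangle\}$, and let $S'$ be any set without key $k$. Choose a transcript in which the user sends $(k,1,\{x_2^-\})$ in both phases and the other users send arbitrary reports. By Theorem 5.1, it has positive probability.

Under $S$, the label is always $x_2^-$, so $F_1=F_2=t^2$. Under $S'$, this label has probability $1/L$ in the first phase and $0$ in the second, so $F_1=s$ and $F_2=1$. By (3), the likelihood ratio is exactly $t^4/s$. □

For frequency and mean estimation, $L=2$ and $\epsilon^*=7\epsilon/8+O(\epsilon^2)$ as $\epsilon\to0$. The first phase then costs $\epsilon/4+\ln\big(2/(1+e^{-\epsilon/4})\big)$. This matches the bound of Gu et al. for PCKV-UE [12, Theorem 2] with both budgets equal to $\epsilon/4$.

The tightness statement concerns a collector that may choose its broadcast, as an untrusted collector can. We do not claim that the particular estimator of [3] attains $\epsilon^*$.

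## 6 Conclusion

We have proved the privacy theorem for PrivKVM\* by counting agreements between a user's reports and her private state. There are at most four, and each contributes a factor $e^{\epsilon/4}$. The proof does not depend on how values are discretized or how the broadcast is computed, so these components can be redesigned without a new privacy analysis. For multi-bucket discretization with midpoint initialization, the same identity gives the exact worst-case privacy parameter over all broadcast rules.

## References

[1] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM Journal on Computing*, vol. 40, no. 3, pp. 793–826, 2011.

[2] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and statistical minimax rates," in *FOCS*, 2013, pp. 429–438.

[3] Q. Ye, H. Hu, X. Meng, H. Zheng, K. Huang, C. Fang, and J. Shi, "PrivKVM\*: Revisiting key-value statistics estimation with local differential privacy," *IEEE Transactions on Dependable and Secure Computing*, vol. 20, no. 1, pp. 17–35, 2023.

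[4] Q. Ye, H. Hu, X. Meng, and H. Zheng, "PrivKV: Key-value data collection with local differential privacy," in *IEEE S&P*, 2019, pp. 317–331.

[5] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *Journal of the American Statistical Association*, vol. 60, no. 309, pp. 63–69, 1965.

[6] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," in *NIPS*, 2014, pp. 2879–2887. Section numbers refer to the full version, arXiv:1407.1338.

[7] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *CCS*, 2014, pp. 1054–1067.

[8] T. Wang, J. Blocki, N. Li, and S. Jha, "Locally differentially private protocols for frequency estimation," in *USENIX Security Symposium*, 2017, pp. 729–745.

[9] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007, pp. 94–103.

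[10] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *FOCS*, 2019. arXiv:1904.03564.

[11] L. Sun, J. Zhao, X. Ye, S. Feng, T. Wang, and T. Bai, "Conditional analysis for key-value data with local differential privacy," arXiv:1907.05014, 2019.

[12] X. Gu, M. Li, Y. Cheng, L. Xiong, and Y. Cao, "PCKV: Locally differentially private correlated key-value data collection with optimized utility," in *USENIX Security Symposium*, 2020. arXiv:1911.12834.

[13] J. Xu, L. Wang, and X. Meng, "KV-Auditor: Auditing local differential privacy for correlated key-value estimation," arXiv:2508.11495, 2025.

[14] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, no. 3–4, pp. 211–407, 2014.
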